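# Recovery below the Dynamical BBP Transition in Phase Retrieval with a Weakly Normalized Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnaire, Biroli and Cammarota describe gradient descent in phase retrieval through an informative outlier of the Hessian. In their picture the outlier is easiest to obtain at initialization, and the descent fails when it is absent there. We show that this picture does not extend over their own family of losses $(y^2-\hat y^2)^2/(a+y^2)$. Let the normalization $a$ and the sample ratio $\alpha$ be large and fixed, and let the dimension $N$ diverge. The outlier then appears at $\alpha\sim a/2$, both at initialization and at all times up to a small multiple of $\log N$. Below this value, no eigenvector of the Hessian is correlated with the signal during that window. Yet randomly initialized gradient flow converges exactly to the signal once $\alpha/a$ exceeds $1/8$ by a fixed margin, and it reaches overlap $0.99$ at a ratio independent of $a$. With a designed loss, weak recovery despite a lowest eigenvector that is uninformative on such a window occurs for every $\alpha>1/2$, which is optimal. The recovery statements concern the infinite-time limit.

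*Keywords:* Phase Retrieval, Gradient Flow, Random Matrices, Non-convex Optimization.

## 1. Introduction

A common way to predict whether gradient descent finds a planted signal is to inspect the Hessian along the trajectory. One looks for a Baik–Ben Arous–Péché (BBP) transition [2], at which an eigenvalue leaves the bulk and its eigenvector aligns with the signal.

For phase retrieval, Bonnaire, Biroli and Cammarota [1] compute the sample ratio $\alpha_{\rm BBP}(t)$ at which this happens at time $t$. They find that it increases from $\alpha^{\rm init}_{\rm BBP}$ to a value $\alpha^{\rm TS}_{\rm BBP}$ attained on the threshold states that trap the dynamics. They predict failure below $\alpha^{\rm init}_{\rm BBP}$, and they expect the mechanism to carry over to other losses.

We examine how far it carries over. For an even loss, symmetry forces some samples to linger at $\hat y=0$. Their curvatures can fill the part of the spectrum where the outlier would lie, without preventing recovery.

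### 1.1 Settings: phase retrieval and gradient flow

The matrix $X\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries, and $\alpha$ denotes both $M/N$ and its limit. The signal is $w^\star=\sqrt N\,e$ with $\|e\|=1$. We set $z=Xw^\star$ and observe $y=|z|$. A student $w$ on the sphere of radius $\sqrt N$ has labels $\hat y=Xw$ and magnetization $m=w\cdot w^\star/N$. Brackets $\langle\cdot\rangle$ denote averages over the $M$ samples.

Given a loss $\ell$, put $\mathcal L=\frac12\sum_i\ell(y_i,\hat y_i)$, $\psi=\frac12\partial_{\hat y}\ell$ and $f=\partial_{\hat y}\psi$. The gradient flow is
$$\dot w=-X^{\mathsf T}\psi+\mu w,\qquad \mu=\hat y\cdot\psi/N,\tag{1}$$
with $w(0)$ uniform on the sphere. The Hessian $\mathcal H(w)$ is the compression of $X^{\mathsf T}\mathrm{diag}(f)X-\mu I$ to $w^\perp$. The loss of [1] is
$$\ell_a=\frac{(y^2-\hat y^2)^2}{a+y^2},\qquad f=\frac{6\hat y^2-2y^2}{a+y^2}.\tag{2}$$

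As in [1], we also use the *constrained flow* $\bar w(t)$. It is the gradient flow of $\mathcal L$ on the equator $\{m=0\}$, started from the normalized projection of $w(0)$. We call its limit the *threshold state*.

All our losses are analytic in $\hat y$, so both flows converge by Łojasiewicz's theorem [3]. For a diffeomorphism, the set of points converging to a fixed point with an expanding direction is null [4]. Applied to the time-one map, this shows that each limit is almost surely a critical point with positive semidefinite Hessian on its own sphere.

"With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

### 1.2 Prior analyses of phase retrieval

Weak recovery is impossible for $\alpha<1/2$, and spectral methods achieve it for $\alpha>1/2$ [5, 6, 7]. Benign landscapes were established in [8] for the unnormalized loss with $O(N\log^3N)$ samples, and in [9] for normalized losses at a large constant ratio. Our test of critical points against the signal direction follows these works. The additional issue here is the dependence on $a$.

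The criterion based on threshold states is due to [10]. Maillard, Bonnaire and Biroli [11] extend it away from the equator by a Kac–Rice computation. Annesi, Bocchi and Cammarota [12] find, by physics methods, that $\alpha_{\rm BBP}^{\rm init}$ grows almost linearly at large $a$, where the spectrum has an exponentially thin edge. This is the closest earlier work, and together with [10] it suggests that the two transitions may exchange order. It concerns $t=0$ only. The harm done by rare large labels is also known from [13, 14].

Montanari and Wang [15] rigorously characterize Hessian outliers after a bounded number of gradient steps. They propose the large-time limit of the resulting threshold as the threshold for learning in logarithmic time. Our estimates cover all eigenvectors and times of order $\log N$, and they do not require solving the dynamical mean-field equations.

## 2. Summary of contributions

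Fix $\delta\in(0,1/8)$. There is a constant $C_\delta$ such that Theorems 1–3 hold for the loss $\ell_a$ **whenever $a\ge C_\delta$ and $\alpha\ge C_\delta$**. The constant $c>0$ may depend on $a,\alpha,\delta$.

**Theorem 1 (The dynamical transition is at $a/2$).** W.h.p. the following holds for all $t\le c\log N$, along both flows.

1. If $\alpha\le(\frac12-\delta)a$, every unit eigenvector $v$ of $\mathcal H$ satisfies $(v\cdot e)^2\le N^{-c}$.
2. If $\alpha\ge(\frac12+\delta)a$, the lowest eigenvalue is negative and lies at least $c$ below the others. Its eigenvector satisfies $(v\cdot e)^2\ge1-\delta$.

**Theorem 2 (Threshold states are informative much earlier).** W.h.p. the Hessian at the threshold state has exactly one negative eigenvalue. It is at most $-3\alpha/a$, and its eigenvector satisfies $(v\cdot e)^2\ge c$.

**Theorem 3 (The flow recovers the signal).** W.h.p. the flow (1) satisfies $\lim_{t\to\infty}|m(t)|\ge1-\delta$. If $\alpha\ge(\frac18+\delta)a$, then w.h.p. $w(t)\to\pm w^\star$.

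For large $a$, up to the margins above, this gives three regimes.

I. **Uninformative eigenvectors, accurate recovery:** $C_\delta\le\alpha<a/8$. With $\delta=0.01$, the flow meets the success criterion $|m|\ge0.99$ of [1].

II. **Uninformative eigenvectors, exact recovery:** $a/8<\alpha<a/2$.

III. **Informative outlier, exact recovery:** $\alpha>a/2$.

The first two lie below $\alpha_{\rm BBP}^{\rm init}$, where the picture of [1] predicts trapping at the equator. If the loss may be chosen freely, the separation extends to the information-theoretic limit.

**Theorem 4 (Down to $\alpha=1/2$).** For every $\alpha>1/2$ there are $c>0$ and a smooth loss, even in $\hat y$ and with bounded $f$, such that the following holds w.h.p. For all $t\le c\log N$, every lowest unit eigenvector of $\mathcal H(w(t))$ has $(v\cdot e)^2\le N^{-c}$, and yet $\lim_{t\to\infty}|m(t)|\ge c$.

## 3. A motivating example

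This section is heuristic and is not used in the proofs. Write $\theta=\alpha/a$. For large $a$ the typical samples contribute $\mathcal L/N\approx2\theta(1-m^2)$, so the curvature towards the signal at the equator is $-4\theta$.

A single sample with $\hat y_i\approx0$ adds the curvature $-2y_i^2/(a+y_i^2)$ along its own sensing vector. These values fill $(-2,0)$, and they cover $-4\theta$ exactly when $\theta<1/2$.

The descent pushes such samples towards $\pm y_i$, so one might expect it to uncover the outlier quickly. However, $\hat y_i(t)$ is an odd Lipschitz function of the initial condition, and such a function must keep some probability mass near zero. A sample with a large label has an unstable position there, so this mass can disappear in the infinite-time limit. It cannot disappear in bounded time.

## 4. Theory of the BBP transitions

### 4.1 Hessian eigenspectrum and BBP condition

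Call a smooth loss *admissible* if it is even and analytic in $\hat y$ and, for some $K$,
$$|\partial_{\hat y}^j\ell|\le K(1+y+|\hat y|)^4\ \ (0\le j\le3),\qquad f\ge-K,\qquad \hat y\psi\le2\ell+K(1+\hat y^2).\tag{3}$$
The loss $\ell_a$ is admissible, since $f\ge-2$ and $\hat y\psi\le2\ell_a+2\hat y^2$.

In this subsection the loss is any admissible one and $\alpha>0$ is arbitrary. Let $\kappa>0$ be a small absolute constant, and set
$$\eta=N^{-\kappa},\qquad\rho=N^{-\kappa/10}.$$
The notation $O(\kappa)$ hides only absolute constants. The next two statements are proved in Appendices A and B.

**Lemma 5 (Undecided samples).** There is $c>0$ such that, for each nondegenerate compact interval $J\subset(0,\infty)$, the following holds w.h.p. for all $t\le c\log N$.

- (a) $\|X\bar w(t)\|_\infty\le2\rho^{-1}\log N$.
- (b) For every $y_0\in J$, at least $c_J\eta^{3/2}\rho M$ samples satisfy $y_i\in J$, $|y_i-y_0|\le\eta$ and $|(X\bar w(t))_i|\le\sqrt\eta$. Here $c_J>0$ does not depend on $N$.
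- (c) $\|w(t)-\bar w(t)\|\le N^{O(\kappa)}$. In particular $|m(t)|\le N^{-1/2+O(\kappa)}$.

**Proposition 6 (BBP condition).** W.h.p. the following holds for all $t\le c\log N$. Suppose that the Hessian at $w(t)$ or at $\bar w(t)$ has a unit eigenvector $v$ with eigenvalue $\lambda-\mu$ and $(v\cdot e)^2\ge\rho$. Evaluate the $f_i$ at $\bar w(t)$. Then there is $q\in\mathbb C$ with $\operatorname{Im}q\ge\eta$ such that $u_i=f_i/(f_i-q)$ satisfies
$$\alpha\langle|u|^2\rangle\le1,\qquad|\lambda|\le(1+\sqrt\alpha)|q|+\eta,\tag{4}$$
$$|q|\,\big|1+\alpha\langle(y^2-1)u\rangle\big|\le3\eta/\rho,\tag{5}$$
$$\alpha\langle y^2|u|^2\rangle\operatorname{Im}q\le3\eta/\rho.\tag{6}$$

Here $1/q$ is the Stieltjes transform of the bulk, and (5) is a finite-$N$ form of the outlier equation of [1]. The undecided samples forbid a whole interval of values of $q$.

**Corollary 7.** Fix $b>0$ and $J$. W.h.p. no $q$ given by Proposition 6 satisfies both $|q|\ge b$ and $\operatorname{Re}q\in f(J,0)$.

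*Proof.* Constants in this proof do not depend on $N$. Suppose that such a $q$ exists. By (5), $\alpha|\langle(y^2-1)u\rangle|\ge1/2$.

By (4) and Cauchy–Schwarz, the samples with $y\le y_1$ contribute at most $(\alpha\langle\mathbf 1_{y\le y_1}\rangle)^{1/2}$. This is at most $1/4$ for a small fixed $y_1$. On the other samples $|y^2-1|\le y(y+1/y_1)$, so Cauchy–Schwarz gives $\langle y^2|u|^2\rangle\ge c_1$. Hence $\operatorname{Im}q\le C\eta/\rho$ by (6).

Write $\operatorname{Re}q=f(y_0,0)$ with $y_0\in J$. Since $f$ is smooth and even in $\hat y$, the samples of Lemma 5(b) have $f_i=\operatorname{Re}q+O(\eta)$. They therefore have $|f_i|\ge b/2$ and $|f_i-q|\le C\eta/\rho$. It follows that
$$\langle y^2|u|^2\rangle\ge c_2\,\eta^{3/2}\rho\,(\rho/\eta)^2=c_2N^{\kappa/5}.$$
On the other hand, (6) and $\operatorname{Im}q\ge\eta$ give $\alpha\langle y^2|u|^2\rangle\le3N^{\kappa/10}$. This is a contradiction. ∎

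### 4.2 Label statistics at large $a$ and $\alpha$

We return to $\ell_a$. Through Section 5.1, $o(1)$ denotes a quantity that is w.h.p. below any prescribed tolerance once $a$ and $\alpha$ are large, uniformly in the vectors involved. Set
$$\theta=\frac\alpha a,\qquad\omega=\frac a{a+z^2},\qquad\varphi=af=\omega(6\hat y^2-2z^2),\qquad\nu=\frac\mu\theta=2\langle\omega\hat y^2(\hat y^2-z^2)\rangle.$$
For a unit vector $v$, write $\gamma=\sqrt N\,Xv$. If $v\perp w$, then
$$v^{\mathsf T}\mathcal Hv=\theta\big(\langle\varphi\gamma^2\rangle-\nu\big).\tag{7}$$

**Weak convergence.** The empirical average of a fixed bounded Lipschitz function of $(z,\hat y,\gamma)$ equals its Gaussian expectation up to $o(1)$, uniformly in $(w,v)$. To see this, take an $\varepsilon$-net of the pairs $(w/\sqrt N,v)$ with at most $(3/\varepsilon)^{2N}$ points. Hoeffding's inequality handles all of them when $\alpha$ is large. Moving off the net costs $O(\varepsilon)$, because $\|X\|^2/\alpha\le1+o(1)$.

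The same norm bound gives $\langle\gamma^2\rangle\le1+o(1)$. Also $\omega\to1$ locally uniformly. By truncation, an average of a nonnegative polynomial weighted by $\omega$ is at least the Gaussian expectation of that polynomial, minus $o(1)$. We refer to this truncation argument as Fatou's bound.

**Moments along the flows.** Initially $\frac12\langle\omega(\hat y^2-z^2)^2\rangle\le3$ w.h.p., since its limit is at most $2$. Both flows stay in this sublevel set. On it, $\langle\omega\hat y^4\rangle$ and $\langle\varphi^2\rangle$ are bounded by absolute constants.

For $j\le3$ and $k\le4$, Hölder's inequality then bounds the moment of order $7/6$ of $\omega\hat y^jz^k$. Thus $\langle\omega\hat y^jz^k\rangle$ equals the Gaussian moment of $\hat y^jz^k$ up to $o(1)$. Together with $\langle\omega\hat y^4\rangle\ge3-o(1)$, this yields
$$\nu\ge4(1-m^2)-o(1),\qquad\langle\omega\hat yz(\hat y^2-z^2)\rangle=o(1).\tag{8}$$

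If $m=o(1)$, we also get $\langle(z^2-1)\varphi\rangle=-4+o(1)$ and $\langle z^2\varphi\rangle=o(1)$. The unit vector $v_0\propto w^\star-mw$ then satisfies
$$\langle\varphi\gamma_0^2\rangle=o(1),\qquad v_0^{\mathsf T}\mathcal Hv_0\le-(4-o(1))\theta.\tag{9}$$

**Large labels.** Fix $Y$, and let $A=\mathrm{diag}(\sqrt\omega\,y\,\mathbf 1_{y>Y})$, so that $\|A\|^2\le a$. Let $X_\perp$ be the restriction of $X$ to $e^\perp$. It is independent of $A$. Chevet's inequality and Gaussian concentration [16] give
$$\|AX_\perp\|\le\|A\|+\|A\|_F/\sqrt N$$
up to an error that vanishes as $N\to\infty$. Split $v$ along $e$ and $e^\perp$. For $\theta\ge1/8$ we obtain, w.h.p. and for all unit $v$,
$$\langle\omega z^2\gamma^2\mathbf 1_{y>Y}\rangle\le\frac{1-(v\cdot e)^2}\theta+\tau(Y).\tag{10}$$
Here and below, $\tau(Y)$ denotes a function of $Y$ alone that tends to $0$ as $Y\to\infty$.

### 4.3 BBP transition at initialization and during the descent

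*Proof of Theorem 1(1).* Suppose that an eigenvector has $(v\cdot e)^2\ge\rho$, and take $q$ from Proposition 6. Then $u=\varphi/(\varphi-aq)$.

A fixed positive fraction of the samples has $1\le\varphi\le2$, and for these $|u|\ge1/(2+a|q|)$. For large $\alpha$, (4) therefore forces $|q|\ge1/a$. By (5),
$$\alpha\langle(y^2-1)u\rangle=-1+o(1).$$

Let $E=\{y\le\alpha^{1/8}\}$. By (4), the complement of $E$ contributes at most $(\alpha\langle y^4\mathbf 1_{E^c}\rangle)^{1/2}=o(1)$. Restrict the average to $E$, multiply by $aq/\alpha$, and use the identity $aq\,u=\varphi(u-1)$. This gives
$$-(1+o(1))\frac q\theta=\langle(y^2-1)\varphi u\,\mathbf 1_E\rangle-\langle(y^2-1)\varphi\,\mathbf 1_E\rangle.$$
The first average on the right has modulus at most $\alpha^{1/4}(\langle\varphi^2\rangle\langle|u|^2\rangle)^{1/2}=O(\alpha^{-1/4})$. The second equals $-4+o(1)$. Hence
$$q=-(4+o(1))\,\theta.$$

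When $\theta\le\frac12-\delta$, this places $\operatorname{Re}q$ in $[-2+\delta,-3\theta]$. That interval is $f(J,0)$ for a compact interval $J\subset(0,\infty)$, because $f(y,0)=-2y^2/(a+y^2)$. This contradicts Corollary 7. ∎

*Proof of Theorem 1(2).* By Lemma 5(c), $m=o(1)$. Let $v\perp w$ be a unit vector, and put $\beta=v\cdot e$. Fatou's bound gives $\langle\omega\hat y^2\gamma^2\rangle\ge1-o(1)$.

Apply the same truncation to the nonnegative quantity $(Y^2-\omega z^2\mathbf 1_{y\le Y})\gamma^2$, and use $\langle\gamma^2\rangle\le1+o(1)$. This gives $\langle\omega z^2\gamma^2\mathbf 1_{y\le Y}\rangle\le1+2\beta^2+o(1)$. Adding (10) with $Y$ large, we find
$$\langle\varphi\gamma^2\rangle\ge(1-\beta^2)\Big(4-\frac2\theta\Big)-o(1).$$

The factor $4-2/\theta$ is bounded below in terms of $\delta$. Comparison with (9) shows that the lowest eigenvalue is negative and that its eigenvector has $1-\beta^2=o(1)$. Taking $\beta=0$ in the min–max principle gives the gap. ∎

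### 4.4 BBP transition on threshold states

*Proof of Theorem 2.* At the threshold state, $\mathcal H$ is positive semidefinite on the orthogonal complement of $e$. By (9), $e^{\mathsf T}\mathcal He\le-3\theta$. So there is exactly one negative eigenvalue, and it is at most $-3\theta$.

Since $f\ge-2$ and $\mu$ is bounded, $\mathcal H+K_0I$ is positive semidefinite for some $K_0$ independent of $N$. Write the lowest eigenvector as $\beta e+v_\perp$. The triangle inequality for the seminorm defined by $\mathcal H+K_0I$ gives
$$\sqrt{K_0-3\theta}\ge\sqrt{K_0}\,\big(\|v_\perp\|-|\beta|\big)\ge\sqrt{K_0}\,(1-2|\beta|).$$
Therefore $|\beta|\ge3\theta/(4K_0)$. ∎

## 5. Analysis of the gradient flow dynamics

### 5.1 Recovery with the normalized intensity loss

*Proof of Theorem 3.* Let $w$ be the limit of (1). It satisfies $X^{\mathsf T}\psi=\mu w$ and $\mathcal H\succeq0$.

Take the scalar product of the first relation with $w^\star$. The second part of (8) gives $\nu m=o(1)$, and the first part then gives $|m|(1-m^2)=o(1)$. The case $m=o(1)$ is excluded by (9). Thus $|m|=1-o(1)$ and $\nu=o(1)$, which proves the first claim.

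Now let $\theta\ge\frac18+\delta$. By evenness we may assume $m>0$. Suppose that $w-w^\star=r\sqrt N\,v$ with $\|v\|=1$ and $r>0$. Then $r=o(1)$ and $\hat y=z+r\gamma$. The scalar product of $X^{\mathsf T}\psi=\mu w$ with $w-w^\star$ gives
$$2\langle\omega\gamma^2(z+r\gamma)(2z+r\gamma)\rangle=\nu/2=o(1).\tag{11}$$

We use the pointwise inequality $(z+r\gamma)(2z+r\gamma)\ge-z^2/4$. By (10), the samples with $y>Y$ contribute at least $-1/(2\theta)-\tau(Y)$ to the left side of (11).

On $\{y\le Y\}$, the quantity inside the brackets is at least $-Y^2\gamma^2/4$, and it converges locally uniformly to $2z^2\gamma^2$. Add $Y^2\gamma^2/4$, apply Fatou's bound, and use $\langle\gamma^2\rangle\le1+o(1)$. The Gaussian expectation of $z^2\gamma^2$ is at least $1$, so these samples contribute at least $4-\tau(Y)-o(1)$.

The left side of (11) is therefore at least $4-1/(2\theta)-2\tau(Y)-o(1)$. For large $Y$ this is bounded below by a positive function of $\delta$, which contradicts (11). Hence $w=w^\star$. ∎

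### 5.2 A loss that reaches the weak recovery threshold

We use the following result of Mondelli and Montanari [6], which builds on [7]. Let $\alpha>1/2$, and put
$$T(y)=\frac{1-y^2}{y^2+\sqrt{2\alpha}-1},\qquad H_0=X^{\mathsf T}\mathrm{diag}(T)X.$$
There are $\Delta,\beta_0>0$ such that, w.h.p., the lowest eigenvalue $\lambda_1$ of $H_0$ lies at least $\Delta$ below the others, and its unit eigenvector $v_1$ has $|v_1\cdot e|\ge\beta_0$.

*Proof of Theorem 4.* Let $h$ be smooth, supported in $J=[1,1+p]$, with range $[-R,R]$. Take
$$\ell=T(y)\hat y^2+2d^2h(y)\big(1-\cos(\hat y/d)\big),\qquad f=T(y)+h(y)\cos(\hat y/d).$$
This loss is admissible. We choose $R$ large, then $p$ small, then $d$ small.

*The lowest eigenvector.* For a standard Gaussian $Z$, we have $\mathbb E[Z^2T(|Z|)]<0$, since this is the covariance of $-Z^2$ with an increasing function of $Z^2$. So $\alpha\langle y^2f\rangle\le-c_1<0$ for small $p$. Since $m\to0$ in the time window, the lowest eigenvalue $\lambda-\mu$ has $\lambda\le-c_1/2$.

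Suppose that its eigenvector has $(v\cdot e)^2\ge\rho$. By (4), $|q|$ is bounded below. As $T(1)=0$, we have $f(J,0)\supset[-R+1,R-1]$, so Corollary 7 gives $|q|\ge R-1$.

For large $R$, the $u_i$ with $y_i\notin J$ are then uniformly small, and they contribute at most $1/4$ to $\alpha|\langle(y^2-1)u\rangle|$. By (4), the other samples contribute at most $(\alpha\langle(y^2-1)^2\mathbf 1_J\rangle)^{1/2}\le1/4$. This contradicts (5).

*Recovery.* Let $X_J$ consist of the rows with $y_i\in J$. Removing them changes $H_0$ by $O(p)$ in norm, so it changes $v_1$ by $O(p)$. Given $z$, the new eigenvector is independent of the components of those rows in $e^\perp$. Hence $\|X_Jv_1\|^2=O(p)$ w.h.p., and we may assume $R\|X_Jv_1\|^2\le\Delta/4$.

Let $\sqrt N\,n$ be the limit of the flow. Criticality gives $\|(H_0-\mu)n\|=O(d)$, where constants now depend on $R$.

Suppose that $|\mu-\lambda_1|>\Delta/2$. Then $n\cdot v_1=O(d)$. Also $\mu>\lambda_1+\Delta/2$, because $\mu\ge\lambda_1-O(d)$. The Hessian form on $v_1-(n\cdot v_1)n$ is then at most $-\Delta/4+O(d)<0$, which is impossible.

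Thus $|\mu-\lambda_1|\le\Delta/2$, and so $n=\pm v_1+O(d)$. For small $d$ this gives $|m|\ge\beta_0/2$. ∎

## 6. Discussion and perspectives

**The two transitions can come in the opposite order.** The ordering $\alpha^{\rm init}_{\rm BBP}<\alpha^{\rm TS}_{\rm BBP}$ was found in [1] for $a\le1$, and our results do not dispute those computations. At large $a$, threshold states are informative at a bounded ratio, while the initial transition is near $a/2$. Between these values, the constrained flow gains an outlier during the descent, and it does so only after time $c\log N$.

**Finite-time thresholds give no lower bound for recovery.** The ratio $a/2$ exceeds a sufficient ratio for exact recovery by a factor tending to $4$. It exceeds a sufficient ratio for overlap $0.99$ by an unbounded factor. Sending $t\to\infty$ after $N\to\infty$ does not close this gap.

**Negative curvature does not require an outlier.** By (9), the curvature towards the signal is negative throughout the time window. Below $a/2$, however, each eigenvector carries at most a fraction $N^{-c}$ of that direction. A spectral initialization from the lowest Hessian eigenvector therefore has vanishing overlap, at ratios where random initialization succeeds.

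**What is not proved.** We give no upper bound on the recovery time, so the logarithmic-time hypothesis of [15] is not decided. The window $t\le c\log N$ ends while $m$ is still small. The constant $C_\delta$ is not explicit, and we do not show that the flow fails to recover exactly below $a/8$.

## Appendix A. Undecided samples

We prove Lemma 5. Work on the event that $\|X_\perp\|,\|X\|\le2+\sqrt\alpha$ and $\max_iy_i\le\log N$. Write $z_i=s_iy_i$. The signs $s_i$ are uniform and independent of $(y,X_\perp,w(0))$, and hence of the constrained flow.

**Stability.** By the law of large numbers, both flows w.h.p. start in $\{\mathcal L\le K_1N\}$ for a constant $K_1$, and they stay there. On this set (3) bounds $\mu$ from above.

Let $V$ be the vector field in (1). For $w,w'$ on the sphere and in this set,
$$(V(w)-V(w'))\cdot(w-w')\le\Big(K\|X\|^2+\frac{\mu+\mu'}2\Big)\|w-w'\|^2\le K_2\|w-w'\|^2.\tag{12}$$
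The same bound holds for the constrained field, with $X_\perp$ in place of $X$. Take $c=\kappa/(20K_2)$.

**An odd Lipschitz map.** Condition on $(y,X_\perp)$. Write $\bar w(0)=\sqrt N\,g/\|g\|$, with $g$ standard Gaussian in $e^\perp$. The set
$$\mathcal G=\{g:\|g\|\ge\sqrt N/2,\ \mathcal L(\bar w(0))\le K_1N\}$$
is symmetric, and it contains $g$ w.h.p.

On $\mathcal G$, the map $g\mapsto X\bar w(t)$ is odd because the loss is even. By (12), its Lipschitz constant is at most $2\|X_\perp\|e^{K_2t}\le1/\rho$ for large $N$. Extend it by Kirszbraun's theorem and take the odd part. We obtain an odd $\rho^{-1}$-Lipschitz map $U:e^\perp\to\mathbb R^M$ that agrees with $X\bar w(t)$ on $\mathcal G$.

**Parts (a) and (b).** Each $U_i$ has mean zero. Gaussian concentration therefore gives $\max_i|U_i|\le\rho^{-1}\log N$, except with superpolynomially small probability.

Each $U_i$ also has median zero. Apply the Gaussian isoperimetric inequality [16] to $\{U_i\le0\}$ and to $\{U_i\ge0\}$. For $0<r\le1$ it gives
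$$\mathbb P(|U_i|\le r)\ge\mathbb P(|\mathcal N(0,1)|\le r\rho)\ge r\rho/2.$$

Partition $J$ into cells with lengths between $\eta/2$ and $\eta$. W.h.p. each cell $I$ contains at least $c_J'\eta M$ labels. With $r=\sqrt\eta/2$, consider
$$\frac1M\sum_{i:\,y_i\in I}\big(1-|U_i|/r\big)_+.$$
Its mean is at least $c_J'\eta r\rho/8$, and its Lipschitz constant in $g$ is at most $1/(r\rho\sqrt M)$. It therefore exceeds half its mean, except with probability $\exp(-N^{1-O(\kappa)})$.

The velocity of $X\bar w(t)$ is polynomially bounded in $N$. A union bound over the cells and over a polynomially fine grid of times proves (a) and (b).

**Part (c).** The constrained flow satisfies
$$\dot{\bar w}=V(\bar w)+\Big(N^{-1/2}\sum_is_iy_i\psi_i\Big)e.$$
By (a), Hoeffding's inequality for the signs and the same time grid, the last term has norm at most $N^{O(\kappa)}$ throughout the window. Also $\|w(0)-\bar w(0)\|\le\log N$ w.h.p. Grönwall's lemma and (12) give (c). ∎

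## Appendix B. Random matrix analysis of the Hessian

We prove Proposition 6. Let $D$ and $D'$ be $\mathrm{diag}(f)$ at $\bar w(t)$ and at $w(t)$. By Lemma 5 and (3), the quantities $\|D\|$, $\|D-D'\|_F$ and $|\lambda|$ are at most $N^{O(\kappa)}$. Put
$$\zeta=\lambda+i\eta,\qquad\mathcal R=(X_\perp^{\mathsf T}DX_\perp-\zeta)^{-1},\qquad\chi=\frac{\operatorname{Tr}\mathcal R}{N-1},\qquad q=-\frac1\chi,\qquad Q=X_\perp\mathcal RX_\perp^{\mathsf T}.$$

Cauchy–Schwarz gives $\operatorname{Im}\chi\ge\eta|\chi|^2$, so $\operatorname{Im}q\ge\eta$. Also $|\chi|\ge\operatorname{Im}\chi\ge N^{-O(\kappa)}$. We write $\approx$ for equality up to $N^{-1/3+O(\kappa)}$, and we take $\kappa$ small enough that this error is much smaller than $\eta$.

### B.1 An estimate valid for all weights

The weights depend on the data. We handle this by concentration at speed $N^2$ and a union bound, a device used for spin glass Hessians in [17]. We claim that w.h.p., simultaneously for all real diagonal $D$ and all $\lambda$ in the above ranges,
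$$\Phi:=\big\langle|Q_{ii}-(f_i-q)^{-1}|\big\rangle\le N^{-1/3}.\tag{13}$$

First fix $D$ and $\lambda$. Let $x_i$ be row $i$ of $X_\perp$, and let $\mathcal R_i$ be the resolvent with that row removed. The Sherman–Morrison formula gives
$$Q_{ii}=(f_i+1/\chi_i)^{-1},\qquad\chi_i=x_i^{\mathsf T}\mathcal R_ix_i.$$
The Hanson–Wright inequality [16] and the rank-one bound $|\operatorname{Tr}\mathcal R_i-\operatorname{Tr}\mathcal R|\le1/\eta$ give $\max_i|\chi_i-\chi|\le N^{-1/2+O(\kappa)}$ w.h.p. The same bound follows for $\Phi$.

On $\{\|X_\perp\|\le2+\sqrt\alpha\}$, the maps from $X_\perp$ to $\mathcal R$ and to $Q$ are $N^{O(\kappa)}$-Lipschitz in Frobenius norm. Since $\Phi$ and $\chi$ are averages over diagonal entries, $\Phi$ is $N^{-1/2+O(\kappa)}$-Lipschitz there. Extend it to all matrices with the same constant.

The entries have variance $1/N$. Gaussian concentration about the median therefore bounds the probability that the extension exceeds $N^{-1/3}/2$ by $\exp(-N^{4/3-O(\kappa)})$. A polynomially fine net of the pairs $(D,\lambda)$ has $\exp(O(N\log N))$ points. This proves (13).

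Now use (13) in the identity $\sum_if_iQ_{ii}-\zeta\operatorname{Tr}\mathcal R=N-1$. It gives
$$\zeta\approx q-\alpha\langle qu\rangle.\tag{14}$$
Since $qu=f^2/(f-q)-f$, we have $\operatorname{Im}(qu)=|u|^2\operatorname{Im}q$. The imaginary part of (14) then yields $\alpha\langle|u|^2\rangle\le1$. Taking moduli in (14) yields the rest of (4).

### B.2 The overlap with the signal

Let $G=(X^{\mathsf T}DX-\zeta)^{-1}$ and $G_{ee}=e^{\mathsf T}Ge$. The Schur complement formulas read
$$\frac1{G_{ee}}=\frac{z^{\mathsf T}(D-DQD)z}N-\zeta,\qquad Ge=G_{ee}\Big(e-\frac{\mathcal RX_\perp^{\mathsf T}Dz}{\sqrt N}\Big).$$

For fixed $(t,\lambda)$, the signs of $z$ are independent of $D$, $Q$, $\mathcal R$ and $\bar w$. Apply Hanson–Wright to the first formula, and then (13) and (14). This gives
$$-1/G_{ee}\approx\zeta+\alpha\langle y^2qu\rangle\approx q\big(1+\alpha\langle(y^2-1)u\rangle\big).\tag{15}$$
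Hoeffding's inequality applied to the second formula, together with $|G_{ee}|\le1/\eta$, gives
$$\|XGe\|_\infty+|\bar w\cdot Ge|/\sqrt N\le N^{-1/2+O(\kappa)}.\tag{16}$$
The failure probabilities over the signs are superpolynomially small. A polynomially fine net therefore makes (15) and (16) uniform in $(t,\lambda)$.

Let $G'$ be the resolvent built from $D'$. The resolvent identity and (16) give
$$\|G'e-Ge\|\le\eta^{-1}\|X\|\,\|D-D'\|_F\,\|XGe\|_\infty\le N^{-1/2+O(\kappa)}.$$

With $n=w(t)/\sqrt N$, the resolvent of the compression of $X^{\mathsf T}D'X$ to $n^\perp$ is
$$\widetilde G=G'-\frac{G'nn^{\mathsf T}G'}{n^{\mathsf T}G'n}.$$
The denominator has imaginary part at least $N^{-O(\kappa)}$. By (16) and Lemma 5(c), $|n^{\mathsf T}G'e|\le N^{-1/2+O(\kappa)}$. Hence $e^{\mathsf T}\widetilde Ge\approx G_{ee}$. The same holds at $\bar w(t)$, with $D'=D$.

Finally, an eigenvector with eigenvalue $\lambda-\mu$ and $(v\cdot e)^2\ge\rho$ forces $\operatorname{Im}e^{\mathsf T}\widetilde Ge\ge\rho/\eta$. Thus $|1/G_{ee}|\le2\eta/\rho$. The last expression in (15) gives (5), and the imaginary part of the middle expression gives (6). ∎
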